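# THE COST OF ANCHOR MATCHING IN BAYESIAN NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anchor matching modifies the weight prior of a Bayesian neural network so that its outputs at $M$ inputs follow a Gaussian process (GP). The KL cost of this modification is known to be finite when the last-layer features have rank $M$ with positive probability, which requires width $W\ge M$. We give a necessary and sufficient condition, valid at every width, for a class of networks that includes ReLU, tanh, GELU and attention models. Under a Gaussian base prior, the cost is finite exactly when the smallest weight norm needed to interpolate a GP draw has a finite second moment. The cost then equals half this moment, up to a logarithmic remainder and an entropy term. For ReLU networks we bound the remainder explicitly, uniformly over the spacing of the anchors. As a consequence, ReLU networks with $L\ge2$ hidden layers match a GP at finite cost on order $W^2L$ arbitrary anchors, which is the optimal order. We also exhibit a network that matches every GP, but only at infinite cost, and show that this cannot happen for ReLU networks with heavy-tailed priors.

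## 1 INTRODUCTION

Let $T(w)=(f_w(a_1),\dots,f_w(a_M))$ collect the outputs of a network at $M$ anchors. A base prior $p_0$ on the weights gives these outputs the law $\nu_0=T_\#p_0$. Anonymous (2026) proposed to impose a GP marginal $\gamma$ on them by taking the prior closest to $p_0$ whose output law is $\gamma$. This prior, called the *lift* of $\gamma$, lies at KL divergence $\mathrm{KL}(\gamma\|\nu_0)$ from $p_0$. The construction therefore depends on whether this cost is finite.

Theorem 1 of that paper gives a sufficient condition: the $M\times W$ matrix of last-layer features has rank $M$ with positive probability. Its proof uses only the Gaussian output layer. It does not apply when $M>W$, and it does not identify the size of the cost. Beyond that range, the outputs are degenerate given the hidden weights as soon as $M>W+1$. The law $\nu_0$ may also have a singular part, and its density has no tractable form.

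We show that a deterministic quantity decides the question. For $p_0=\mathcal N(0,I_p)$, define

$$R(z):=\inf\{\|w\|:T(w)=z\},\qquad \mathcal E(\gamma):=\tfrac12\,\mathbb E_{z\sim\gamma}\big[R(z)^2\big],\tag{1}$$

with $\inf\emptyset=\infty$. We call $\mathcal E(\gamma)$ the *interpolation energy*. Our main result, Theorem 1, states that

$$\mathrm{KL}(\gamma\|\nu_0)<\infty\iff\mathcal E(\gamma)<\infty,$$

and that the two quantities agree to leading order when they are large. It assumes no rank condition, and it covers every target with finite differential entropy.

We then make the remainder explicit for piecewise polynomial maps (Theorem 2), derive conditions on width and depth (Corollaries 1 and 2), and treat non-Gaussian base priors (Theorem 3). Two examples show that the moment condition is stronger than absolute continuity, and that the dependence on $p$ in the general bound of Theorem 2 is optimal up to a logarithm.

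## 2 METHODOLOGY

We describe the networks and targets under consideration (Section 2.1), and then state the criterion and the idea behind it (Section 2.2). All proofs are in Appendix A.

### 2.1 Setup

Unless stated otherwise, $p_0=\mathcal N(0,I_p)$. Every nondegenerate Gaussian prior takes this form after an affine change of coordinates. Write $B_r$ for the open ball of radius $r$ about the origin in $\mathbb R^p$. We call $T:\mathbb R^p\to\mathbb R^M$ *tame* if:

- **(T1)** its graph is definable in an o-minimal expansion of the real field;
- **(T2)** for some $\Lambda\ge1$ and $k\ge0$, it is $\Lambda(1+r)^k$-Lipschitz on $B_r$ for every $r>0$.

Both conditions hold for any finite composition of affine layers, products, maxima, softmax, and the ReLU, tanh, sigmoid, softplus, SiLU and GELU activations. Indeed, these operations are definable in the Pfaffian closure of the real field, which is o-minimal (Speissegger, 1999; see also Kratsios et al., 2026), and (T2) is preserved by composition.

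A target $\gamma$ is *regular* if it has a Lebesgue density $\varrho$ with $\int\varrho|\log\varrho|<\infty$. Its entropy is $h(\gamma)=-\int\varrho\log\varrho$. A GP marginal $\mathcal N(\mu,K)$ with $K\succ0$ is regular, with $h(\gamma)=\frac12\log\det(2\pi eK)$.

By Proposition 1 of Anonymous (2026),

$$\inf_{\pi:\,T_\#\pi=\gamma}\mathrm{KL}(\pi\|p_0)=\mathrm{KL}(\gamma\|\nu_0),$$

and the infimum is attained when it is finite. In that case we say that $\gamma$ *has a finite-cost lift*.

### 2.2 The interpolation-energy criterion

**Theorem 1 (Interpolation-energy criterion).** *Let $T$ be tame and let $\gamma$ be regular. Then $\gamma$ has a finite-cost lift if and only if $\mathcal E=\mathcal E(\gamma)$ is finite. In that case,*

$$-\frac p2\Big(1+\log\big(1+\tfrac{2\mathcal E}{p}\big)\Big)\ \le\ \mathrm{KL}(\gamma\|\nu_0)-\mathcal E\ \le\ C\log(2+\mathcal E)-(2p+1)\,h(\gamma),\tag{2}$$

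*where $C$ depends only on $T$.*

In particular, for a fixed network, $\mathrm{KL}(\gamma\|\nu_0)/\mathcal E(\gamma)\to1$ along any sequence of targets whose energies are finite and diverge and whose entropies are bounded below. A logarithmic remainder is unavoidable: for the identity map and $\gamma=\mathcal N(0,t^2I_p)$, the difference in (2) equals $-\frac p2(1+\log(2\mathcal E/p))$.

The main content is the upper bound. The energy records only one preimage of each output, and that preimage may lie at a kink or a critical point of $T$. Finite KL divergence requires prior mass on a whole family of exact preimages.

To obtain such a family, we choose an $M$-dimensional set $\Sigma\subset B_r$ with the same image as $B_r$, and translate it by a small random vector $u$. The set $T(\Sigma+u)$ comes close to every point of $T(B_r)$. Since its geometric complexity is bounded, it must then contain all of $T(B_r)$ except for a set of volume $O(\|u\|)$. Averaging over $u$ gives a lower bound on the density of $\nu_0$ outside a small set. The argument never needs a lower bound on the Jacobian of $T$.

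Theorem 1 can also be applied conditionally on some of the weights, whose prior is then arbitrary. Corollary A1 recovers the finiteness assertion of the feature-rank criterion in this way, as the case of a linear map.

## 3 THEORETICAL ANALYSIS

We first quantify the remainder in (2) (Section 3.1). We then turn the criterion into conditions on the architecture (Section 3.2) and vary the tails of the base prior (Section 3.3).

### 3.1 An explicit remainder

Call $T$ *$(N,s,D)$-piecewise polynomial*, for positive integers $N,s,D$, if $\mathbb R^p$ is covered by at most $N$ sets with two properties. Each set is defined by at most $s$ strict or weak polynomial inequalities of degree at most $D$. On each set, $T$ agrees with a polynomial map of degree at most $D$. Below, $c$ denotes an absolute constant whose value may change between occurrences.

**Theorem 2 (Remainder for piecewise polynomial maps).** *Let $T$ be $(N,s,D)$-piecewise polynomial and satisfy (T2). Then the term $C\log(2+\mathcal E)$ in (2) can be replaced by*

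$$c\,p\,\big[\log N+p\log(2psD)+M\log\Lambda+M(k+1)\log(2+\mathcal E)\big].\tag{3}$$

*Consider in particular a fully connected ReLU network with $L$ hidden layers and independent centered Gaussian weights and biases. If $\kappa\ge1$ bounds their standard deviations and the norms of the anchors, the term can be replaced by*

$$c\,p^2L\log\big(p\kappa(2+\mathcal E)\big).\tag{4}$$

The bound (4) involves neither the distances between anchors nor the conditioning of any feature matrix. Nearly coincident anchors affect the estimate only through $\mathcal E(\gamma)$ and $h(\gamma)$.

### 3.2 Matching more anchors than the width

Suppose that $f_w(x)=v^\top\phi_\theta(x)+b$, where $w=(\theta,v,b)$. An invertible affine change of weights alters $1+R$ by a bounded factor, so in this subsection we compute $R$ in the original coordinates. Feasibility then depends only on the architecture and the anchors.

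**Corollary 1 (Independence of the target).** *Let $T$ be tame, and let the base prior and the target be arbitrary nondegenerate Gaussians. The target has a finite-cost lift if and only if*

$$\int_{\|z\|\le1}R(z)^2\,dz<\infty.\tag{5}$$

Condition (5) can be checked using results on interpolation.

**Corollary 2 (Width and depth).** *Consider fully connected networks with scalar output, inputs in $\mathbb R^d$, and a tame activation.*

*(a) If the image of $T$ has positive Lebesgue measure, then (5) holds for the network with all hidden widths doubled.*

*(b) A ReLU network with $L\ge2$ hidden layers of width $W\ge16$ satisfies (5) for every set of*

$$M\le6\Big\lfloor\frac{W-4}{12}\Big\rfloor^2\Big\lfloor\frac L2\Big\rfloor$$

*distinct anchors.*

*(c) For a ReLU network with one hidden layer, and any nondegenerate Gaussian $\gamma$, the following are equivalent: condition (5) holds; $T$ is onto; some weight prior has anchor law $\gamma$.*

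An image of positive measure is necessary for a finite-cost lift, so (a) determines the required width within a factor of two. Its hypothesis holds whenever $T$ is $C^1$ near some point at which its Jacobian with respect to *all* weights has rank $M$.

A finite-cost lift also requires $M\le p$, and $p=O(W^2L)$ when $d\le WL$. In that range, the order $W^2L$ in (b) cannot be improved. The feature-rank criterion stops at $M=W$ at every depth.

For non-polynomial analytic activations, Madden (2024) shows that two hidden layers of widths $m\ge2$ and $2\lceil M/(m-1)\rceil$ interpolate every output vector at generic anchors. By (a), tanh and GELU networks with two hidden layers therefore have finite-cost lifts at order $W^2$ generic anchors.

### 3.3 Non-Gaussian base priors

The tails of the base prior determine which moment of $R$ matters.

**Theorem 3 (Prior tails and feasibility).** *Let $T$ be tame and let $p_0(dw)=e^{-V(w)}dw$.*

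*(a) Suppose $c_1\|w\|^\alpha-c_2\le V(w)\le c_2(1+\|w\|^\alpha)$ for some $\alpha,c_1,c_2>0$. A regular target $\gamma$ has a finite-cost lift if and only if $\mathbb E_\gamma R^\alpha<\infty$.*

*(b) Suppose $V(w)\le c_2\log(2+\|w\|)$ for some $c_2>0$, and $T$ is semialgebraic. A nondegenerate Gaussian target $\gamma$ has a finite-cost lift if and only if some weight prior has anchor law $\gamma$.*

Part (a) includes Laplace priors. Part (b) includes ReLU networks of any depth with independent Student-$t$ or Cauchy weights. For these models, every GP that can be matched at all can be matched at finite cost.

## 4 EXAMPLES

### 4.1 Exact matching at infinite cost

Under a Gaussian base prior, absolute continuity does not imply finite cost.

**Proposition 1 (A quadratic unit).** *Let $f_w(x)=v(ux+a)^2+b$, with $w=(u,a,v,b)\sim\mathcal N(0,I_4)$ and anchors $\{-1,0,1\}$. Every nondegenerate Gaussian $\gamma$ on $\mathbb R^3$ is mutually absolutely continuous with $\nu_0$, yet $\mathrm{KL}(\gamma\|\nu_0)=\infty$.*

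The reason is that nearly affine outputs require a very large bias. By Theorem 3(b), the same network has finite cost under a Student-$t$ prior.

### 4.2 The size of the remainder

**Proposition 2 (A remainder of order $p^2$).** *For every $n\ge1$, there is a $(2\cdot3^n,\,2n+1,\,3)$-piecewise polynomial map with $p=3n+1$ and $M=n+1$ that satisfies (T2) with $k=2$ and $\Lambda\le cn$, and for which $\gamma=\mathcal N(0,I_M)$ has*

$$\mathcal E(\gamma)\le cn,\qquad \mathrm{KL}(\gamma\|\nu_0)\ge\tfrac12n^2\log2.$$

For these maps, (3) is $O(p^2\log p)$. Its dependence on $p$ is therefore optimal up to a logarithm within the piecewise polynomial class.

## 5 RELATED WORK

**Finite-cost lifting.** The closest result is the feature-rank criterion of Anonymous (2026), whose lift is an information projection (Csiszár, 1975) of the kind used for marginally specified priors (Kessler et al., 2015). Burt et al. (2020) show that the divergence between a network and a GP can be infinite at the process level. Celli & Peccati (2025) bound the relative entropy of a conditionally Gaussian vector with respect to a Gaussian, which is the opposite direction to ours, assuming an invertible conditional covariance. Theorem 1 uses no conditionally Gaussian structure and gives a necessary condition as well.

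**Weight norms and prior probabilities.** The quantity $R^2$ is a representation cost in the sense of Savarese et al. (2019). That a least energy should govern a Gaussian probability is a classical idea from large deviations. Papagiannouli et al. (2026) study rate functions for wide networks. Ben Arous & Léandre (1991) obtain small-time density bounds for diffusions, with lower bounds that rely on submersive controls. Our bounds hold for a fixed network and prior, and need no assumption on the rank at a minimizer.

**Pushforward densities and tame geometry.** Glazer et al. (2022) and Kosov & Zhukova (2026) control how large the density of an analytic or polynomial pushforward can be. Here we must control how small it is. Our estimate of neighborhoods through line sections follows the method of Vitushkin variations (Yomdin & Comte, 2004). The proof of Theorem 2 adapts the critical point method (Basu et al., 2006) and the layerwise count of activation patterns of Bartlett et al. (1998).

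**Interpolation capacity.** Corollary 2(b) relies on an interpolation lemma of Yang (2025). Subtracting two copies of a network to obtain surjectivity is an idea of Madden & Thrampoulidis (2024). We claim no new interpolation bound; our contribution is the passage from interpolation to KL divergence.

## 6 CONCLUSION

For tame networks with Gaussian weights, the interpolation energy decides whether anchor matching has finite cost and gives the leading term of that cost. For deep ReLU networks, this extends finite-cost matching from $W$ anchors to a constant fraction of the parameter count when $d\le WL$. Two questions about fully connected ReLU networks remain open. We do not know whether the factor $p^2$ in (4) is needed for them. We also do not know whether, with two or more hidden layers, they can exhibit the behavior of Proposition 1.

## A THEORETICAL DETAILS AND PROOFS

We write $|\cdot|$ for Lebesgue measure, $\mathcal H^M$ for $M$-dimensional Hausdorff measure, and $q$ for the density of the absolutely continuous part of $\nu_0$. We use the following facts about sets definable in an o-minimal expansion of the real field (van den Dries, 1998). They apply in particular to semialgebraic sets.

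- **(O1)** Definable sets are closed under Boolean operations, products and projections. Each is a finite disjoint union of connected $C^1$ submanifolds, and hence is Borel.
- **(O2)** The number of connected components is uniformly bounded in a definable family.
- **(O3)** A definable family of nonempty sets has a definable selection.
- **(O4)** If $F:X\to\mathbb R^n$ is definable, then $\dim F(X)\le\dim X$, and $\{y:\dim F^{-1}(y)\ge j\}$ has dimension at most $\dim X-j$. For nonempty $X$, also $\dim(\overline X\setminus X)<\dim X$.

If the image of $T$ has positive measure, then $M\le p$, because $T$ is locally Lipschitz. This is the case whenever $R<\infty$ almost surely under a regular target. We therefore assume $M\le p$ when proving upper bounds.

### A.1 Skeletons of the evaluation map

Let $r,\beta\ge1$. A *$\beta$-skeleton of radius $r$* is a definable set $\Sigma\subset B_r$ with three properties:

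- **(S1)** $|T(B_r)\setminus T(\Sigma)|=0$.
- **(S2)** $\mathcal H^M(\Sigma)\le\beta r^M$.
- **(S3)** For every $u\in\mathbb R^p$ and every compact axis-parallel box $Q\subset\mathbb R^M$, the set $T(\Sigma+u)+Q$ meets each axis-parallel line in a union of at most $\beta$ intervals.

Boxes may have sides of length zero, and points count as intervals. A *slice* of $\Sigma$ is a set $\Sigma\cap\{w_I=y\}$, where $I$ is a set of $M$ coordinates and $y\in\mathbb R^M$.

**Lemma A1 (Volume from slices).** *Let $\Sigma\subset B_r$ be definable, with $\dim\Sigma\le M$. If every slice has at most $\beta_0$ connected components, then $\mathcal H^M(\Sigma)\le4^p\beta_0r^M$.*

*Proof.* Fix $I$. By (O4), the slice is finite for almost every $y$, and then it has at most $\beta_0$ points. It is empty unless $y\in[-r,r]^M$.

Decompose $\Sigma$ as in (O1) and discard the pieces of dimension below $M$, which are $\mathcal H^M$-null. On each remaining tangent space, the absolute Jacobians $J_I$ of the coordinate projections satisfy $\sum_IJ_I^2=1$ by the Cauchy–Binet formula. Hence $\sum_IJ_I\ge1$, and the area formula gives

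$$\mathcal H^M(\Sigma)\le\sum_I\int\#\big(\Sigma\cap\{w_I=y\}\big)\,dy\le\binom pM\beta_0(2r)^M\le4^p\beta_0r^M.\qquad\square$$

**Lemma A2 (Existence of skeletons).** *If $T$ is tame, there is a single $\beta$ such that a $\beta$-skeleton of radius $r$ exists for every $r\ge1$.*

*Proof.* By (O3), there is a definable map $\sigma$ on $\{(r,z):r\ge1,\ z\in T(B_r)\}$ with $\sigma(r,z)\in B_r$ and $T(\sigma(r,z))=z$. Put $\Sigma_r=\{\sigma(r,z):z\in T(B_r)\}$. Then (S1) holds, and $\dim\Sigma_r\le M$ by (O4).

The slices of $\Sigma_r$ and the line sections in (S3) form finitely many definable families. Their parameters are $r$, $y$, $u$, the endpoints of $Q$, and a point on the line. By (O2), all these sets have at most $\beta_0$ components, for some $\beta_0\ge1$. Lemma A1 shows that $\beta=4^p\beta_0$ suffices. $\square$

### A.2 A lower bound on the anchor density

For $r\ge1$, set

$$\ell_r:=\Lambda(1+2r)^k,\qquad H_r:=2M\beta\,p^p\,r\,(6r\ell_r)^M.$$

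**Lemma A3 (Small values of the density).** *Let $T$ be tame and have a $\beta$-skeleton of radius $r$. Let $p_0$ be any prior whose density is at least $m>0$ on $B_{r+1/r}$. Then, for every $\delta>0$,*

$$\big|\{z\in T(B_r):q(z)<m\delta^p/H_r\}\big|\le H_r\min\{\delta,1\}.\tag{6}$$

*Proof.* Write $\ell=\ell_r$, so that $T$ is $\ell$-Lipschitz on $B_{2r}$. The set $T(B_{2r})$ lies in the cube of side $4r\ell$ centered at $T(0)$. Thus $|T(B_r)|\le H_r/r$, which proves (6) for $\delta>1/r$.

Now let $\delta\le1/r$, and let $\Sigma$ be the skeleton. For $u\in B_\delta$ we have $\Sigma+u\subset B_{r+1/r}\subset B_{2r}$. Define

$$Y_u:=T(\Sigma+u),\qquad \tau(z):=\frac{|\{u\in B_\delta:z\in Y_u\}|}{|B_\delta|}.$$

The set of pairs $(u,z)$ with $z\in Y_u$ is definable, so $\tau$ is measurable.

*Step 1: most outputs are covered by at least half of the translates.* Fix $u\in B_\delta$ and put $\varepsilon=\ell\delta\le r\ell$. For $0\le i\le M$, let

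$$Y^i=Y_u+\big([-\varepsilon,\varepsilon]^i\times\{0\}^{M-i}\big).$$

These sets increase with $i$ and lie in a common cube of side $6r\ell$. Since $\|T(w)-T(w+u)\|\le\varepsilon$ for $w\in\Sigma$, we have $T(\Sigma)\subset Y^M$.

On a line parallel to the $i$th axis, $Y^{i-1}$ is a union of at most $\beta$ intervals by (S3). Passing to $Y^i$ extends each of them by $\varepsilon$ at both ends. By Fubini's theorem,

$$|Y^i\setminus Y^{i-1}|\le2\beta\varepsilon(6r\ell)^{M-1}\le\beta\delta(6r\ell)^M.$$

Summing over $i$ and using (S1) gives $|T(B_r)\setminus Y_u|\le M\beta\delta(6r\ell)^M$. Averaging over $u$ gives the same bound for $\int_{T(B_r)}(1-\tau)$. By Markov's inequality,

$$|\{z\in T(B_r):\tau(z)<\tfrac12\}|\le2M\beta\delta(6r\ell)^M\le H_r\delta.\tag{7}$$

*Step 2: coverage implies density.* Let $F\subset\mathbb R^M$ be Borel. An $\ell$-Lipschitz map increases $\mathcal H^M$ by a factor of at most $\ell^M$, so

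$$|F\cap Y_u|\le\ell^M\,\mathcal H^M\big(\{w\in\Sigma:T(w+u)\in F\}\big).$$

For fixed $w\in\Sigma$, the prior density is at least $m$ on $w+B_\delta$. Hence

$$|\{u\in B_\delta:T(w+u)\in F\}|\le\nu_0(F)/m.$$

Integrate the first inequality over $u\in B_\delta$, exchange the order of integration, and use the second inequality and (S2). This yields

$$|B_\delta|\int_F\tau(z)\,dz\le\frac{\beta(r\ell)^M}{m}\,\nu_0(F).$$

Apply this to sets $F$ disjoint from a Lebesgue-null set that carries the singular part of $\nu_0$. Since $|B_\delta|\ge(\delta/p)^p$, we obtain

$$q(z)\ge\frac{m\,\delta^p\,\tau(z)}{\beta p^p(r\ell)^M}\quad\text{for almost every }z.$$

The right side is at least $m\delta^p/H_r$ wherever $\tau\ge\frac12$. Together with (7), this proves (6). $\square$

**Proposition A1 (Upper bound for a general prior).** *Let $T$ be tame and have $\beta$-skeletons of all radii $r\ge1$. Suppose that the density of $p_0$ is at least $m_j>0$ on $B_{\sqrt{j+3}}$ for each integer $j\ge1$. Let $\gamma$ be regular with $R<\infty$ almost surely, and put $J=\lfloor R^2\rfloor+1$. If $\log J$ and $\log m_J$ are $\gamma$-integrable, then*

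$$\mathrm{KL}(\gamma\|\nu_0)\le\mathbb E_\gamma\log\frac1{m_J}+(2p+1)\Big(\mathbb E_\gamma\log\big(4J^2H_{\sqrt J}\big)-h(\gamma)\Big)<\infty.\tag{8}$$

*Proof.* Fix $j$, and write $r=\sqrt j$ and $H=H_r$. Then $\{J=j\}\subset T(B_r)$ and $(r+1/r)^2\le j+3$, so Lemma A3 applies with $m=m_j$. Letting $\delta\to0$ shows that $q>0$ almost everywhere on $\{J=j\}$. As this holds for every $j$, we have $\gamma\ll\nu_0$, and $d\gamma/d\nu_0=\varrho/q$ holds $\gamma$-almost surely.

Taking $\delta=t^{-2}$ in (6) and integrating over $t>0$ gives

$$\int_{\{J=j\}}\Big(\frac{Hq}{m_j}\Big)^{-1/(2p)}dz\le H\int_0^\infty\min\{t^{-2},1\}\,dt=2H.$$

Define $g=(Hq/m_j)^{-1/(2p)}/(4j^2H)$ on $\{J=j\}$, and $g=0$ where $R=\infty$. Then $\int g\le\sum_j1/(2j^2)<1$, so Jensen's inequality gives $\mathbb E_\gamma\log(g/\varrho)\le0$. Solving the definition of $g$ for $q$ gives, $\gamma$-almost surely,

$$\log\frac\varrho q=\log\frac1{m_J}+\log H_{\sqrt J}+2p\log\big(4J^2H_{\sqrt J}\big)+2p\log\frac g\varrho+(2p+1)\log\varrho.$$

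The definition of $H_r$ implies

$$0\le\log H_{\sqrt j}\le\log\big(4j^2H_{\sqrt j}\big)\le\log\beta+M\log\Lambda+c\big[p\log(2p)+M(k+1)\log(1+j)\big].\tag{9}$$

Thus every term in the identity, except possibly $\log(g/\varrho)$, is integrable. Taking expectations proves (8). $\square$

### A.3 The interpolation-energy criterion

*Proof of Theorem 1.* The sets $\{R\le r\}=T(\overline{B_r})$ are compact, so $R$ is Borel. For $0\le t<1$, apply the Donsker–Varadhan inequality to the bounded function $t\min\{R^2/2,n\}$. Since $R(T(w))\le\|w\|$, its exponential has $\nu_0$-expectation at most $(1-t)^{-p/2}$. Letting $n\to\infty$ gives

$$\mathrm{KL}(\gamma\|\nu_0)\ge t\,\mathcal E+\frac p2\log(1-t).$$

If $\mathcal E=\infty$, the choice $t=\frac12$ shows that the cost is infinite. Otherwise take $1-t=p/(p+2\mathcal E)$. Then $(1-t)\mathcal E\le p/2$, and the lower bound in (2) follows.

Suppose $\mathcal E<\infty$. Apply Lemma A2 and Proposition A1 with $m_j=(2\pi)^{-p/2}e^{-(j+3)/2}$. Using $J\le R^2+1$ and Jensen's inequality,

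$$\mathbb E_\gamma\log\frac1{m_J}\le\mathcal E+2+\frac p2\log(2\pi),\qquad \mathbb E_\gamma\log(1+J)\le\log(2+2\mathcal E).$$

By (8) and (9),

$$\mathrm{KL}(\gamma\|\nu_0)\le\mathcal E+cp\big[\log\beta+p\log(2p)+M\log\Lambda+M(k+1)\log(2+\mathcal E)\big]-(2p+1)h(\gamma).\tag{10}$$

Since $\beta$, $\Lambda$ and $k$ depend only on $T$, this proves the upper bound in (2). $\square$

**Corollary A1 (Conditioning on some of the weights).** *Let $w=(\theta,\eta)$, where $\theta$ has an arbitrary law $P$ and $\eta$ is an independent nondegenerate Gaussian. Let $T$ be Borel and $\gamma$ regular. Suppose that, for $\theta$ in a set of positive probability, $T(\theta,\cdot)$ is tame and gives $\gamma$ finite interpolation energy. Then $\mathrm{KL}(\gamma\|\nu_0)<\infty$.*

*Proof.* Let $\nu_\theta$ be the law of $T(\theta,\eta)$ given $\theta$. The map $\theta\mapsto\mathrm{KL}(\gamma\|\nu_\theta)$ is Borel, by weak lower semicontinuity of KL divergence. By Theorem 1, the event $F=\{\theta:\mathrm{KL}(\gamma\|\nu_\theta)\le n\}$ has positive probability for some $n$. Since $\nu_0\ge P(F)\,\mathbb E[\nu_\theta\mid F]$, convexity gives $\mathrm{KL}(\gamma\|\nu_0)\le n-\log P(F)$. $\square$

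Take $\eta=(v,b)$. When the feature matrix has rank $M$, the map $T(\theta,\cdot)$ is linear and onto, so its minimum interpolation norm grows at most linearly. Corollary A1 then gives the finiteness assertion of Theorem 1 of Anonymous (2026).

### A.4 Piecewise polynomial maps

We use two counting bounds.

First, a subset of $\mathbb R^n$ defined by weak polynomial inequalities whose degrees sum to at most $\Delta$ has at most $(2+\Delta)^n$ connected components (Milnor, 1964, Theorem 3). The same holds if some inequalities are strict. To see this, choose one point in each component, and replace each $g>0$ by $g\ge\epsilon$, with $\epsilon>0$ small enough to retain the chosen points.

Second, $m\ge p$ polynomials of degree at most $D$ in $p$ variables realize at most $(8eDm/p)^p$ sign vectors. This is Warren's bound in the form given by Goldberg & Jerrum (1995).

**Lemma A4 (Explicit skeletons).** *If $T$ is continuous and $(N,s,D)$-piecewise polynomial, then it has $\beta$-skeletons of all radii $r\ge1$, with*

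$$\log\beta\le2\log N+cp\log(2psD).$$

*Proof.* Let $C_i$ be the pieces, with $T=P_i$ on $C_i$. Discard empty pieces, and discard inequalities whose polynomial is identically zero. Let $U_i\subset B_r$ be the open set on which all remaining inequalities $g_{il}\ge0$ or $g_{il}>0$ of $C_i$ hold strictly.

The set $B_r\setminus\bigcup_iU_i$ lies in the zero set of a nonzero polynomial, so $\bigcup_iU_i$ is dense in $B_r$. By continuity, $T(B_r)$ lies in the closure of $\bigcup_iP_i(U_i)$. By (O4), it differs from this union by a null set.

*Construction.* The polynomial $G_i(w)=(r^2-\|w\|^2)\prod_lg_{il}(w)$ is positive on $U_i$ and vanishes on its boundary. Writing $\partial P_i$ for the Jacobian matrix, define

$$\Psi_i:U_i\times\mathbb R^M\to\mathbb R^p,\qquad \Psi_i(w,\lambda)=\partial P_i(w)^\top\lambda-\frac{\nabla G_i(w)}{G_i(w)}.$$

The domain has dimension at most $p+M$. By (O4), there is $\xi_i\in\mathbb R^p$ for which $Z_i=\Psi_i^{-1}(\xi_i)$ has dimension at most $M$. Let $\Sigma_i$ be the projection of $Z_i$ onto the $w$-coordinates, and put $\Sigma=\bigcup_i\Sigma_i$. Then $\dim\Sigma\le M$.

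*Property (S1).* Let $z\in P_i(U_i)$ be a regular value of $P_i$. The function $G_i(w)e^{\langle\xi_i,w\rangle}$ has a positive maximum on the compact set $\overline{U_i}\cap P_i^{-1}(z)$, so it attains this maximum at some $w\in U_i$. The Lagrange condition for its logarithm says that $\Psi_i(w,\lambda)=\xi_i$ for some $\lambda$. Hence $z\in T(\Sigma_i)$. Almost every $z$ is a regular value by Sard's theorem, which proves (S1).

*Properties (S2) and (S3).* The set $Z_i$ is defined by at most $s+1$ inequalities and the $p$ equations

$$G_i\cdot(\partial P_i^\top\lambda-\xi_i)=\nabla G_i.$$

A slice of $\Sigma$ is a union of at most $N$ projections of sets $Z_i\cap\{w_I=y\}$. The section of $T(\Sigma+u)+Q$ by a line $\{y+te:t\in\mathbb R\}$ is a union, over at most $N^2$ pairs $(i,i')$, of projections of the sets

$$\{(w,\lambda,t):(w,\lambda)\in Z_i,\ \ w+u\in C_{i'},\ \ y+te-P_{i'}(w+u)\in Q\}.$$

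Count each equation as two inequalities. Each of these systems then has at most $2p+1$ variables and at most $2s+4p+1$ inequalities, each of degree at most $(s+1)D+2$. The degrees sum to at most $28ps^2D$.

Projection cannot increase the number of components. Every slice and every line section therefore has at most $\beta_0=N^2(2+28ps^2D)^{2p+1}$ components. By Lemma A1, $\beta=4^p\beta_0$ suffices. $\square$

*Proof of Theorem 2.* Inserting Lemma A4 into (10) gives (3).

For a ReLU network, partition the weights according to which preactivations are positive at which anchors. There are at most $Mp\le p^2$ preactivations. Once the pattern in earlier layers is fixed, those of layer $l$ are polynomials of degree at most $l$. We may thus take $s=p^2$ and $D=L+1\le p$. Applying Warren's bound to one layer at a time gives $N\le(8ep^2)^{pL}$.

On $B_r$, the weight matrix of each layer, with its bias appended, has operator norm at most $\kappa r$. The activation vector of layer $l$, with a $1$ appended, therefore has norm at most $2\kappa(1+\kappa r)^l$. Changing the weights one layer at a time shows that each output is $2(L+1)\kappa^2(1+\kappa r)^L$-Lipschitz on $B_r$. Hence (T2) holds with $k=L$ and $\Lambda=2\sqrt M(L+1)\kappa^{L+2}$. Substituting these values into (3) and using $M\le p$ gives (4). $\square$

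### A.5 Architectures and base priors

*Proof of Corollary 1.* By Theorem 1, it suffices to compare (5) with finiteness of $\mathbb E_\gamma R^2$. A Gaussian density is bounded below on the unit ball, so (5) is necessary.

Multiplying $(v,b)$ by $t\ge1$ shows that $R(tz)\le tR(z)$. For every integer $n\ge1$, it follows that

$$\int_{\|z\|\le n}R^2\,dz\le n^{M+2}\int_{\|z\|\le1}R^2\,dz.$$

The supremum of a Gaussian density on $\{n-1\le\|z\|\le n\}$ decays faster than every power of $n$. Summing over these shells proves sufficiency. $\square$

*Proof of Corollary 2.* (a) Some compact set $Y=T(\overline{B_r})$ has positive measure. By Steinhaus's theorem, $Y-Y$ contains a ball about the origin. The doubled network computes $f_w-f_{w'}$ by running two copies in parallel, and its weights are bounded when $w,w'\in\overline{B_r}$. Its function $R$ is therefore bounded near the origin. The inequality $R(tz)\le tR(z)$ makes it bounded on the unit ball.

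(b) We use Lemma 4.2 of Yang (2025), restated as Lemma 2.4 of Yang & Yang (2026). For positive integers $W_0,L_0$, let $g:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with at most $6W_0^2L_0$ breakpoints, all in a given bounded interval. The lemma states that $g$ agrees on that interval with a ReLU network of width $6W_0+2$ and $2L_0$ hidden layers.

Take $W_0=\lfloor(W-4)/12\rfloor$ and $L_0=\lfloor L/2\rfloor$. Choose a linear functional that separates the anchors, and absorb it into the first layer. Piecewise linear interpolation then shows that the network of the lemma attains every vector in $\mathbb R^M$.

By the proof of (a), $R$ is bounded on the unit ball at width $12W_0+4\le W$. This remains true after adding zero units. It also remains true after adding, for odd $L$, one layer that copies the last nonnegative activations.

(c) Write $f_w(x)=\sum_jv_j\,\mathrm{ReLU}(u_j^\top x+b_j)+b$. By homogeneity, every attainable output vector is attained with $v_j\in\{-1,1\}$. Fix these signs, and fix a weak sign for each preactivation at each anchor. The remaining parameters then range over a polyhedral cone on which $T$ is linear. The image of $T$ is thus a finite union of finitely generated cones, and so it is closed.

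If some prior has anchor law $\gamma$, the image has full measure, and hence equals $\mathbb R^M$.

Suppose next that $T$ is onto, and fix finitely many generators for each parameter cone. By Carathéodory's theorem, every $z$ is a nonnegative combination of linearly independent images of generators of one cone. There are finitely many such families, so the coefficients are $O(\|z\|)$. Hence $R(z)=O(1+\|z\|)$, and (5) holds.

Finally, (5) yields a matching prior by Corollary 1. $\square$

*Proof of Theorem 3.* (a) If $\mathbb E_\gamma R^\alpha<\infty$, apply Lemma A2 and Proposition A1 with $\log(1/m_j)=c_2(1+(j+3)^{\alpha/2})$. Conversely, the truncated Donsker–Varadhan argument in the proof of Theorem 1 gives

$$\mathrm{KL}(\gamma\|\nu_0)\ge\tfrac{c_1}2\,\mathbb E_\gamma R^\alpha-\log\mathbb E_{p_0}e^{c_1\|w\|^\alpha/2},$$

and the last expectation is finite.

(b) A finite-cost lift is a matching prior. Conversely, if a matching prior exists, then $R<\infty$ almost everywhere. The graph of $R$ over the image of $T$ is semialgebraic and has empty interior in $\mathbb R^{M+1}$. It therefore lies in the zero set of a nonzero polynomial $\sum_{i=0}^nA_i(z)y^i$ with $A_n\not\equiv0$. Here $n\ge1$, because the image has positive measure. Cauchy's bound on the roots of a polynomial gives

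$$R(z)\le1+\sum_{i<n}\frac{|A_i(z)|}{|A_n(z)|}\quad\text{for almost every }z.$$

A polynomial $A$ of degree $D\ge1$ satisfies $\gamma(|A|\le\epsilon)=O(\epsilon^{1/D})$ (Carbery & Wright, 2001). Thus $\log|A_n|$ is $\gamma$-integrable, and $\mathbb E_\gamma\log(2+R)<\infty$. Apply Lemma A2 and Proposition A1 with $m_j=(2+\sqrt{j+3})^{-c_2}$. $\square$

### A.6 The two examples

*Proof of Proposition 1.* The anchor values are an invertible linear function of the coefficients

$$(y_2,y_1,y_0)=(vu^2,\ 2vua,\ va^2+b)$$

of $f_w$. For fixed $u\ne0$, the map $(v,a,b)\mapsto(y_2,y_1,y_0)$ is a diffeomorphism from $\{v\ne0\}$ onto $\{y_2\ne0\}$. The conditional law of the outputs given $u$ is therefore equivalent to Lebesgue measure. The same then holds for $\nu_0$.

When $y_2\ne0$, every preimage has $b=y_0-y_1^2/(4y_2)$. Hence $R\ge|y_0-y_1^2/(4y_2)|$. The right side is not square integrable near any point with $y_2=0$ and $y_1\ne0$. Thus $\mathcal E(\gamma)=\infty$, and Theorem 1 applies. $\square$

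*Proof of Proposition 2.* Let $w=(x,y,u,t)$, with $x,y,u\in\mathbb R^n$ and $t\in\mathbb R$. Put $\chi(a)=\min\{\max\{a,0\},1\}$, and define

$$T_i(w)=x_i\big(y_i-\chi(y_i)\big)\quad(i\le n),$$

$$T_{n+1}(w)=-n+2n\Big(\sum_{i=1}^n2^{-i}\chi(y_i)+t\max\{2^{-n}-\|u\|^2,0\}\Big).$$

The pieces are determined by the position of each $y_i$ relative to $0$ and $1$, and by the sign of $2^{-n}-\|u\|^2$. The map is continuous, and on each piece its Jacobian has operator norm at most $cn(1+\|w\|)^2$. This gives the stated values of $N,s,D,k$ and $\Lambda$.

*The energy.* Given $z$, put $\zeta(z)=(z_{n+1}+n)/(2n)$. If $|z_{n+1}|\le n$, write $\zeta=\sum_i2^{-i}b_i+2^{-n}t$, with $b_i\in\{0,1\}$ and $t\in[0,1]$. Otherwise take all $b_i=0$ and $t=2^n\zeta$.

Set $u=0$. Take $(x_i,y_i)=(z_i,2)$ if $b_i=1$, and $(x_i,y_i)=(-z_i,-1)$ if $b_i=0$. Then $T(w)=z$, so

$$R(z)^2\le\|z\|^2+4n+1+4^nz_{n+1}^2\mathbf 1\{|z_{n+1}|>n\}.$$

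By the Cauchy–Schwarz inequality, the last term has expectation at most $\sqrt6\cdot4^ne^{-n^2/4}$, which is bounded in $n$. Hence $\mathcal E(\gamma)\le cn$.

*The cost.* Let $F$ be the set of $z$ such that $z_i\ne0$ for all $i\le n$ and $2^n\zeta(z)\notin\mathbb Z$. Then $\gamma(F)=1$. If $T(w)\in F$, every $y_i$ lies outside $[0,1]$, so $\chi(y_i)\in\{0,1\}$. The condition $2^n\zeta\notin\mathbb Z$ then forces $\|u\|^2<2^{-n}$. Consequently,

$$\nu_0(F)\le\Big(\frac{2\cdot2^{-n/2}}{\sqrt{2\pi}}\Big)^n\le2^{-n^2/2}.$$

Data processing gives $\mathrm{KL}(\gamma\|\nu_0)\ge-\log\nu_0(F)\ge\frac12n^2\log2$. $\square$
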